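# A Complexity Dichotomy for Value Iteration with Linear Dynamics and Threshold-Based Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-horizon planning with instantaneous safety thresholds. A state consists of a discrete mode, which evolves randomly, and a feature vector, which is updated by matrices from a fixed finite set. We determine the complexity of exact planning for every set of rational matrices, including singular ones. Either planning takes polynomial time, and policies for all thresholds can be computed in polynomial time for any fixed number of constraints, or recognizing a single optimal action is PSPACE-complete. We give an algorithm that decides which case holds. We also classify the complexity of identifying dominated actions over the continuous state space. For reversible dynamics, the same dichotomy holds for the existence of a safe policy.

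## 1 Introduction

A treatment plan usually tracks two kinds of information. One is discrete and uncertain, such as the stage of a disease. The other is continuous and follows known dynamics, such as the concentration of a drug. Side effects have to stay within limits that vary between patients. The dynamics are a property of the drug, while the rewards, the limits and the horizon change from one planning problem to the next. It is therefore natural to fix the dynamics and ask whether they admit efficient planning.

Anonymous, following Lizotte et al. (2012), studies value iteration for all safety thresholds at once. For finite state spaces and a fixed number of constraints, that algorithm runs in polynomial time. For continuous states with linear feature dynamics, its bound is exponential in the horizon, and the identification of dominated actions is left open. We determine when this exponential cost can be avoided in the model that contains both settings.

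The answer is given by three algebraic conditions on the matrices. We call the dynamics *tame* if they hold and *wild* otherwise. Tame dynamics allow polynomial-time value iteration. Each way of being wild lets the feature vector serve as a memory that can be written and read in polynomial time, and this makes planning PSPACE-complete. The one-compartment model $s\mapsto s/2+a$, with doses $a\in\{0,1\}$, is already wild.

Earlier hardness results let the reduction choose the dynamics. This is the case for partially observed processes (Papadimitriou & Tsitsiklis, 1987), accumulated costs (Haase & Kiefer, 2015) and switched linear systems (Wu & He, 2020). The last paper also gives sufficient conditions for tractability. A classification needs a reduction that works with whichever matrices it is given.

The closest algebraic work concerns the number of distinct matrix products. For matrix groups this number grows polynomially or exponentially (Wolf, 1968; Tits, 1972), and Okniński & Salwa (1995) treat semigroups of invertible matrices. Singular matrices allow intermediate growth, as in Okniński's examples discussed by Nathanson (2006). Okniński (1996) gives necessary conditions for polynomial growth and proves them sufficient when the associated groups have finite unipotent radicals. Counting products is not enough for our purposes, since we need efficiently decodable products and a decidable criterion.

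We borrow several ideas. The ping-pong argument is due to Tits. Exterior powers are used to control ranks by Bumpus et al. (2020). Our determinant condition is related to Pólya series (Bell & Smertnig, 2021), and our treatment of common divisors follows the theory of recurrences (Everest et al., 2003). Subtraction is eliminated from max-plus circuits by Zhang et al. (2018) and, for MDPs, by Balaji et al. (2019).

We prove the following:

- Exact planning is in P or is PSPACE-complete for every fixed set of rational matrices, and it is decidable which (Theorem 1).
- Recognizing a non-dominated action is NP-complete for tame dynamics, apart from a nilpotent case, and PSPACE-complete for wild dynamics (Theorem 2).
- For wild reversible dynamics, it is PSPACE-complete to decide whether one safety constraint can be met (Theorem 3).

Section 2 collects standard facts and Section 3 defines the problems. Sections 4 and 5 treat tame and wild dynamics. Section 6 concludes, and the appendices contain the longer proofs.

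## 2 Preliminaries

Fix a finite nonempty set $\mathcal F\subset\mathbb Q^{c\times c}$. All constants may depend on $\mathcal F$. Let $S$ be the set of products of its members, including the empty product $I$, and let $S_T$ consist of the products with at most $T$ factors. The Zariski closure $\overline S\subseteq\mathbb C^{c\times c}$ is a monoid.

A matrix $y$ is *stable* if $\operatorname{rank}y^2=\operatorname{rank}y$. It then acts invertibly on its image, which is complementary to its kernel. This defines $y^n$ for all $n\in\mathbb Z$, with $y^n=0$ on the kernel. If $y\in\overline S$, all these powers lie in $\overline S$. Every power with exponent at least $c$ is stable.

We use four standard facts.

**(F1)** An *exponential polynomial* is a sequence $\sum_iP_i(n)\lambda_i^n$ with nonzero polynomials $P_i$ and distinct nonzero *roots* $\lambda_i$. The span of its shifts contains each sequence $\lambda_i^n$. In a shift-invariant space of dimension $k$, only zero vanishes at $k$ consecutive integers. Exponential polynomials with roots in a finitely generated torsion-free group form a Laurent polynomial ring over $\mathbb C[n]$. This ring is a domain whose units have the form $b\lambda^n$. For stable $y$, the entries of $y^n$ are exponential polynomials whose roots are eigenvalues of $y$, with $\deg P_i<c$.

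**(F2)** A nonzero algebraic number that is not a root of unity has positive Weil height (Kronecker). Hence one of its conjugates has absolute value greater than one over some completion $\mathbb Q_v$, real or $p$-adic.

**(F3)** A nonempty Zariski-closed subsemigroup $G$ of $GL_r(\mathbb C)$ is a group. Its identity component $G^0$ has finite index. If $G^0$ is nilpotent, then $G^0=D\times U$ for a torus $D$ and a unipotent group $U$. The projection onto $U$ sends $g$ to its unipotent part $g_u$ (Borel, 1991).

**(F4)** A finitely generated virtually nilpotent group has elements $\gamma_1,\dots,\gamma_l$ such that every word of length $n$ equals $\gamma_0\gamma_1^{k_1}\cdots\gamma_l^{k_l}$, where $\gamma_0$ belongs to a fixed finite set and $|k_i|\le(n+2)^{O(1)}$ (Wolf, 1968).

Let $N\ge c$ be divisible by the order of every root of unity of degree at most $c!$. For every rational $c\times c$ matrix $y$, the nonzero eigenvalues of $y^N$ generate a torsion-free group.

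## 3 Setup

An *instance* has a finite set of modes $\Sigma$, a finite action set $A$, a horizon $T$ and $d\ge0$ constraints. A state is a pair $(\sigma,\psi)\in\Sigma\times\mathbb R^c$. Taking action $a$ at time $t$ has three effects:

- the agent receives $r_t(\sigma,\psi,a)\in\mathbb R^{d+1}$, an affine function of $\psi$;
- the features become $F_t^{\sigma,a}\psi$, where $F_t^{\sigma,a}\in\mathcal F$;
- the next mode $\sigma'$ is drawn from $P_t(\cdot\mid\sigma,a)$.

For thresholds $\delta\in\mathbb R^d$, set $V_{T+1}=0$ and $V_t=\max_aQ_t$, where

$$
Q_t(\sigma,\psi,a,\delta)=r_t(\sigma,\psi,a)[d+1]+\mathbb E_{\sigma'}V_{t+1}(\sigma',F_t^{\sigma,a}\psi,\delta) \tag{1}
$$

if $r_t(\sigma,\psi,a)[i]\ge\delta[i]$ for all $i\le d$, and $Q_t=-\infty$ otherwise. Outcomes of probability zero are ignored. Rational data are written in binary and $T$ in unary.

Rewards that ignore $\psi$ give the discrete model of Anonymous. A single mode with linear rewards gives its continuous model.

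**Problem Statement** We classify three problems for each fixed $\mathcal F$.

- $\mathrm{Plan}(\mathcal F)$: given an instance and $(\sigma,\psi,a,\delta)$, is $a$ optimal at time 1?
- $\mathrm{NonDom}(\mathcal F)$: given an instance and $(\sigma,a)$, is $a$ the only optimal action at time 1 for some $(\psi,\delta)$?
- $\mathrm{Safe}(\mathcal F)$: given an instance and $(\sigma,\psi,\delta)$, is $V_1>-\infty$?

## 4 Value Functions for All Thresholds: Tame Dynamics

We state the criterion in Section 4.1 and derive a representation of products from it in Section 4.2. Sections 4.3 and 4.4 give the algorithms.

### 4.1 Tame and Wild Dynamics

An *anchor* is a nonempty product $e$ that is nonzero and stable. If it has rank $r$, write $e=LR$ with $L\in\mathbb Q^{c\times r}$ and $R\in\mathbb Q^{r\times c}$. Then $RL$ is invertible. Put $\pi(x)=RxL$, so that

$$\pi(x)\pi(x')=\pi(xex').$$

Let $H=\pi(S)\cap GL_r$ and let $G$ be its Zariski closure in $GL_r(\mathbb C)$. By (F3), $G$ is a group. By density, $\pi(\overline S)\cap GL_r\subseteq G$ and $LGR\subseteq\overline S$.

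**Definition 1.** *The set $\mathcal F$ is tame if the following hold for every anchor and all $x,y,z\in S$, where $g(n)=\pi(xy^{Nn}z)$:*

**(C1)** *$G^0$ is nilpotent.*

**(C2)** *$\det g(1)\det g(3)=\det g(2)^2$.*

**(C3)** *If $g(1),\dots,g(c+1)$ are invertible, then $\sum_{i=0}^c(-1)^i\binom ci\big(g(1)^{-1}g(1+i)\big)_u=0$.*

*Otherwise $\mathcal F$ is wild.*

**Example.** The maps $s\mapsto s/2$ and $s\mapsto s/2+1$, acting on features $(s,1)$, violate (C1), because $G$ is the affine group.

Okniński's pair $y(s,k)=(s+k,k)$ and $e(s,k)=(s,s)$ has $\pi(y^n)=n+1$. It violates (C2).

The pair $y(s,w,k)=(2s,w,k)$ and $e(s,w,k)=(k,w+s,k)$ describes growth followed by a harvest. It has $\pi(y^n)=\begin{pmatrix}1&2^n\\0&1\end{pmatrix}$ and violates (C3).

**Theorem 1.** *Let $\mathcal F$ be any finite nonempty set of rational $c\times c$ matrices.*

*(a) If $\mathcal F$ is tame, then $\mathrm{Plan}(\mathcal F)$ and $\mathrm{Safe}(\mathcal F)$ are in P. From a given initial state, optimal policies for all thresholds can be computed in time $n^{O(d+1)}$, where $n$ is the input length.*

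*(b) If $\mathcal F$ is wild, then $\mathrm{Plan}(\mathcal F)$ is PSPACE-complete under polynomial-time many-one reductions. This holds with $d=0$, two actions, time-independent data and probabilities in $\{0,\frac12,1\}$.*

*(c) There is an algorithm that decides whether a given $\mathcal F$ is tame.*

### 4.2 Pattern Representation of Products

We first describe what the conditions say about a single repeated factor.

**Lemma 1.** *Suppose an anchor satisfies (C1) and (C2). Then (C2) extends to $x,y,z\in\overline S$, and so does (C3) if it holds on $S$.*

*Let $x,y,z\in\overline S$, and suppose the nonzero eigenvalues of $y^N$ generate a torsion-free group $\Lambda$. Either $g(n)$ is singular for all $n\in\mathbb Z$, or it is always invertible and*

$$g(n)=g(1)\tau^{n-1}u(n),\qquad \tau\in D,\quad u(n)\in U.$$

*The entries of $u(n)$ are exponential polynomials with roots in $\Lambda$ and coefficients of degree less than $c$.*

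*Proof.* Condition (C2) is a polynomial identity, so it extends. The map $h\mapsto h_u$ is regular on $G$, since $h_u=\exp(\frac1j\log (h^j)_u)$ for $j=[G:G^0]$. Thus (C3) is an identity of regular functions on an open subset of $\overline S^3$, and it extends by density.

Replacing $x$ by $xy^{Nn}$ in (C2) shows that $\det g(n)$ is identically zero or equals $b\lambda^n$ with $b\ne0$ and $\lambda\in\Lambda$. In the second case, every regular function on $G$, evaluated at $g(n)$, is an exponential polynomial with roots in $\Lambda$.

The indicator of a component gives an idempotent in this domain, so it is constant. Hence $g(1)^{-1}g(n)=\tau(n)u(n)\in D\times U$. Each character of $D$ gives a unit, so $\tau(n)=\tau(2)^{n-1}$. The degree bound follows from $u(n)=\tau(2)^{1-n}g(1)^{-1}g(n)$. ∎

A *pattern* is a map

$$\Phi(n)=x_0y_1^{n_1}x_1\cdots y_h^{n_h}x_h,\qquad n\in\mathbb Z^h,$$

with $x_i,y_i\in\overline S$ and all $y_i$ stable. A finite set $E$ of anchors is *spanning* if, for each $r$, the exterior powers $\wedge^re$ of its rank-$r$ members span those of all rank-$r$ anchors. Such a set always exists.

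**Lemma 2.** *Suppose every anchor in a spanning set $E$ satisfies (C1)–(C3). Then there are finitely many patterns such that each member of $S_T$ is a value $\Phi(n)$ of one of them, with $\|n\|_\infty\le(T+2)^{O(1)}$. In particular, $|S_T|\le(T+2)^{O(1)}$. For each anchor in $E$, the semigroup $H$ lies in a finitely generated subgroup of $G$.*

The proof is in Section A of the Appendix. Lemma 3 below shows that $|S_T|$ is superpolynomial for wild $\mathcal F$. It therefore suffices to test Definition 1 on a spanning set.

### 4.3 Recognizing Tame Dynamics

We prove Theorem 1(c). The Zariski closure of a finitely generated semigroup of rational matrices is computable (Hrushovski et al., 2018). For a given anchor, we can therefore compute $G$ and test its Lie algebra for nilpotency. Conditions (C2) and (C3), quantified over $\overline S$, are first-order statements over $\mathbb C$. So each anchor can be tested.

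It remains to find a spanning set. Call a prime $p$ *good* if it divides no denominator in $\mathcal F$ and every product has the same number of nonzero eigenvalues modulo $p$ as over $\mathbb C$, counted with multiplicity.

*Tame dynamics have a good prime.* Let $s$ be a nonempty product with $r\ge1$ nonzero eigenvalues, and put $w=s^c$. Then $w$ is an anchor and $\operatorname{tr}((\wedge^rw)^2)\ne0$. Some rank-$r$ member $e$ of a fixed spanning set therefore has $\det\pi(w)=\operatorname{tr}(\wedge^rw\,\wedge^re)\ne0$. Since $\wedge^rw$ has rank one,

$$\operatorname{tr}\wedge^rw=\det\pi(w^2)/\det\pi(w).$$

The left side is the $c$-th power of the product of the nonzero eigenvalues of $s$. By Lemma 2, all these numbers lie in one finitely generated subgroup of $\mathbb Q^\times$. Hence all but finitely many primes are good.

*Goodness is decidable, and a good prime yields a spanning set.* Given a regular language of words over $\mathcal F$ and a polynomial map on matrices, we can compute finitely many words of the language whose values span all its values. Indeed, appending a letter acts linearly on the vector of monomials of bounded degree in the entries of the product. At each automaton state, we collect words with independent monomial vectors until no extension adds one.

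The nonempty words with at most $r$ nonzero eigenvalues modulo $p$ form a regular language $\mathcal L_r$. The prime is good exactly when, for each $r$, the lowest $c-r$ coefficients of the characteristic polynomial vanish on $\mathcal L_r$. The procedure above decides this. If $p$ is good, apply the procedure to $s\mapsto\wedge^r(s^c)$ on $\mathcal L_r$. The resulting matrices $s^c$ of rank $r$, over all $r\ge1$, form a spanning set.

Now run two searches in parallel. The first tests anchors until one fails. The second looks for a good prime and tests the resulting spanning set. The first halts on wild inputs, the second halts on tame inputs, and any answer is correct. ∎

### 4.4 Complexity Analysis for the Tame Case

We prove Theorem 1(a). Enumerate $S_T$ one length at a time, removing duplicates. By Lemma 2, there are polynomially many matrices, and each has $O(T)$ bits. From initial features $\psi$, every reachable state has the form $(\sigma,x\psi)$ with $x\in S_T$. Evaluating Equation (1) backwards on these states takes polynomial time for a given $\delta$.

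Each coordinate of $\delta$ is compared with at most $K=T|\Sigma||A||S_T|$ numbers. These divide $\mathbb R^d$ into at most $(K+1)^d$ boxes on which the set of allowed actions is constant. One run per box covers all thresholds. ∎

## 5 Hardness of Planning: Wild Dynamics

We show that wild dynamics can store bits, and then that the Bellman equation can compute with them.

### 5.1 Storing Bits in the Features

**Lemma 3.** *If $\mathcal F$ is wild, there are an anchor and two algorithms running in time polynomial in $m$ with the following properties. The first outputs words for matrices $x_{i,b}\in S$, where $1\le i\le m$ and $b\in\{0,1\}$. The second recovers any $(b_1,\dots,b_m)\in\{0,1\}^m$ from $m$ and*

$$\Pi_b=\pi(x_{m,b_m})\cdots\pi(x_{1,b_1}).$$

The proof is in Section B of the Appendix. In particular, $|S_T|\ge2^{T^\alpha}$ for some $\alpha>0$ and all large $T$.

**Example.** For Okniński's pair, let $x_{i,0}=I$ and $x_{i,1}=y^{p_i-1}$, where $p_i$ is the $i$-th prime. Then $b_i=1$ exactly when $p_i$ divides $\Pi_b$.

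### 5.2 Subtraction and Minimization of Value Functions

Fix an anchor $e$. A *program* is a layered circuit whose gates are functions of $\psi$. Layer 0 contains rational affine functions. Every later gate has the form

$$h(\psi)=f(xe\psi)\star g(x'e\psi),\qquad\star\in\{+,-,\max,\min\},$$

where $f,g$ belong to the preceding layer and $x,x'\in S$ are given as words.

**Lemma 4.** *From a program with output $h$ in layer $J$, one can construct in polynomial time an instance with the restrictions of Theorem 1(b), and a mode $\sigma_0$, such that*

$$Q_1(\sigma_0,\psi,a_+)-Q_1(\sigma_0,\psi,a_-)=2^{-J}h(e\psi)\quad\text{for all }\psi.$$

*Proof.* Create two modes $f^+,f^-$ for each gate $f$. In layer 0, they pay $f(\psi)$ and zero, respectively, and lead to an absorbing mode. There are no other rewards.

For a later gate, let $[f^s,g^{s'}]$ be the following move. Apply $e$ and toss a fair coin. On heads, apply $x$ and enter $f^s$. On tails, apply $x'$ and enter $g^{s'}$. Words are applied along chains of auxiliary modes. The available moves are:

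| $\star$ | At $h^+$ | At $h^-$ |
|---|---|---|
| $+$ | $[f^+,g^+]$ | $[f^-,g^-]$ |
| $-$ | $[f^+,g^-]$ | $[f^-,g^+]$ |
| $\max$ | $[f^+,g^-]$ or $[f^-,g^+]$ | $[f^-,g^-]$ |
| $\min$ | $[f^+,g^+]$ | $[f^+,g^-]$ or $[f^-,g^+]$ |

Choose $T$ large enough for every path to reach the absorbing mode. In each row, the value at $h^+$ minus the value at $h^-$ is one half of $\star$ applied to the corresponding differences for $f$ and $g$. By induction, the difference at a gate $h$ in layer $j$ is $2^{-j}h(\psi)$.

Finally, let $a_\pm$ apply $e$ and enter the output mode $h^\pm$. ∎

### 5.3 Complexity Analysis for the Wild Case

We prove Theorem 1(b). Finite values in Equation (1) have polynomial bit length, so a depth-first evaluation uses polynomial space.

For hardness, take a quantified Boolean formula with variables $b_1,\dots,b_m$, quantified in that order. Apply Lemma 3, and let $r$ be the rank of its anchor. Compute positive integers $q,B$ of polynomial bit length such that every $q\Pi_b$ has integer entries of absolute value less than $B/2$.

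Put $\xi=(1,B,\dots,B^{r-1})^\top$. The integer vector $q\Pi_b\xi$ determines $\Pi_b$ by expansion in base $B$ with signed digits. By Lemma 3, we can construct a Boolean circuit of polynomial size that takes the bits of this vector, recovers $b$, and evaluates the quantifier-free part of the formula.

This circuit can be written with $+,-,\max,\min$ and constants. First add an offset to make each input nonnegative. The leading bit of an integer $0\le X<2^{j+1}$ is

$$\min\{1,\max\{0,X-2^j+1\}\}. \tag{2}$$

Subtract $2^j$ times this bit, using repeated doubling, and continue. Conjunction, disjunction and negation are $\min$, $\max$ and subtraction from one. Arrange the circuit in $J\ge1$ layers, with output $1$ for true and $-1$ for false.

Regard it as a program with all words $x,x'$ empty. Choose its input forms so that they return the coordinates of $qv$ on the vector $L(RL)^{J-1}v$. This is possible because $L(RL)^{J-1}$ is injective. Call the output gate $h_m$, and add the gates

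$$h_{i-1}(\psi)=h_i(x_{i,0}e\psi)\star_i h_i(x_{i,1}e\psi),$$

where $\star_i=\max$ if $b_i$ is existential and $\star_i=\min$ otherwise.

Choose a rational $\psi_0$ with $Re\psi_0=\xi$. When $h_0(e\psi_0)$ is expanded along the assignment $b$, the input forms are evaluated at

$$e^J(x_{m,b_m}e)\cdots(x_{1,b_1}e)\,e\psi_0=L(RL)^{J-1}\Pi_b\xi.$$

Thus $h_0(e\psi_0)=1$ if the formula is true and $h_0(e\psi_0)=-1$ otherwise. By Lemma 4, $a_+$ is optimal exactly when the formula is true. ∎

There is also an unconditional consequence for a single mode. For each large $T$, some time $t\le T$ has at least $2^{T^\alpha}/(T+1)$ reachable feature vectors from a suitable initial state. Choose a linear form $\ell$ that separates them and is nonpositive on at least half. Give zero rewards until the final step, which has safety reward $\ell(\psi)$ and goal reward $-\ell(\psi)$. If $\delta\le0$ is an attained value of $\ell$, an optimal policy must end at that value. Covering all values of one threshold therefore requires at least $2^{T^\alpha}/(2T+2)$ policies.

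### 5.4 Dominated Actions and Existence of Safe Policies

**Theorem 2.** *If $\mathcal F$ is wild, $\mathrm{NonDom}(\mathcal F)$ is PSPACE-complete. If $\mathcal F$ is tame, the problem is in NP, and it is NP-complete provided some nonempty product is not nilpotent.*

*Proof.* A strategy that depends on the history of modes and actions has an expected goal reward that is affine in $\psi$, with coefficients of polynomial bit length. Its safety conditions are linear inequalities in $(\psi,\delta)$ of the same kind. The witnesses therefore form a union of cells defined by strict and weak inequalities of polynomial bit length. A nonempty cell contains a rational point of polynomial bit length, regardless of the number of inequalities. Guessing that point gives both upper bounds.

For wild $\mathcal F$, use the instance of Section 5.3. Compute a Lipschitz constant $K$, in the maximum norm, for the difference of its two initial $Q$-functions. Add $2c$ actions that copy $a_-$ and pay the extra rewards $\pm K(\psi[i]-\psi_0[i])$ at $\sigma_0$.

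If the formula is true, $a_+$ is uniquely optimal at $\psi_0$. If it is false, the advantage of $a_+$ over $a_-$ is less than $K\|\psi-\psi_0\|_\infty$ everywhere, so an added action is better.

For NP-hardness, a non-nilpotent product has a power $e$ that is an anchor. Given a CNF formula in $m$ variables, apply the extraction procedure (2) to a real input $X$. It produces $m$ numbers in $[0,1]$, which are the bits of $X$ when $X\in\{0,\dots,2^m-1\}$. Evaluate the formula using $\min$, $\max$ and subtraction from one, and subtract $\frac12$.

A satisfying assignment gives a positive output. Conversely, a positive output gives a satisfying assignment by rounding. Take $X$ to be a linear form that is nonzero on the image of $e$, and apply Lemma 4 with empty words. ∎

Call $\mathcal F$ *reversible* if its members are invertible and it contains their inverses. By (C1), (F4) and Lemma 3, such a set is tame exactly when the group $S$ is virtually nilpotent.

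**Theorem 3.** *If $\mathcal F$ is reversible and wild, then $\mathrm{Safe}(\mathcal F)$ is PSPACE-complete, even for $d=1$.*

*Proof.* Membership follows as before. Take a quantified CNF formula and put $y_{i,b}=x_{i,b}e$, using Lemma 3. If $R\psi_0=\xi$, with $\xi$ as in Section 5.3, then the vectors $y_{m,b_m}\cdots y_{1,b_1}\psi_0$ are distinct.

The agent chooses existential bits and coins choose universal bits. After each choice, apply $y_{i,b_i}$. Choices can be made while applying a word $F^{-1}F$.

Next select a random clause and retain it in the mode. For $i=m,\dots,1$, the agent announces a bit $b_i'$, and $y_{i,b_i'}^{-1}$ is applied. The mode records whether an announced bit satisfies the clause.

If none does, the final safety reward is $-1$. Otherwise it is a randomly selected one of the $2c$ numbers $\pm(\psi[i]-\psi_0[i])$. All other rewards are zero, and $\delta=0$.

Safety forces a return to $\psi_0$, and hence $b'=b$. A safe strategy therefore exists exactly when the formula is true. ∎

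## 6 Conclusion and Future Work

For every fixed set of rational matrices, exact planning with random modes is in P or is PSPACE-complete, and the boundary is decidable. The same boundary governs dominated actions and, for reversible dynamics, the existence of safe policies.

The reductions use random modes. They do not classify a single planning query in the one-mode model, where our lower bound concerns only the size of the policy family. Theorem 1(b) also concerns exact comparisons, and it does not rule out approximation for contracting dynamics. Classifying these two problems, and $\mathrm{Safe}(\mathcal F)$ for irreversible dynamics, remains open.

## References

Anonymous. Multi-objective value iteration with parameterized threshold-based safety constraints. Manuscript under double-blind review.

N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *ICALP*, 2019.

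J. Bell and D. Smertnig. Noncommutative rational Pólya series. *Selecta Mathematica*, 27, 2021.

A. Borel. *Linear Algebraic Groups*. Springer, second edition, 1991.

G. Bumpus, C. Haase, S. Kiefer, P.-I. Stoienescu, and J. Tanner. On the size of finite rational matrix semigroups. In *ICALP*, 2020.

G. Everest, A. van der Poorten, I. Shparlinski, and T. Ward. *Recurrence Sequences*. American Mathematical Society, 2003.

C. Haase and S. Kiefer. The odds of staying on budget. In *ICALP*, 2015.

E. Hrushovski, J. Ouaknine, A. Pouly, and J. Worrell. Polynomial invariants for affine programs. In *LICS*, 2018.

D. J. Lizotte, M. Bowling, and S. A. Murphy. Linear fitted-Q iteration with multiple reward functions. *Journal of Machine Learning Research*, 13:3253–3295, 2012.

M. B. Nathanson. Families of linear semigroups with intermediate growth. arXiv:math/0610708, 2006.

J. Okniński. Growth of linear semigroups. *Journal of the Australian Mathematical Society A*, 60:18–30, 1996.

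J. Okniński and A. Salwa. Generalised Tits alternative for linear semigroups. *Journal of Pure and Applied Algebra*, 103:211–220, 1995.

C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12:441–450, 1987.

J. Tits. Free subgroups in linear groups. *Journal of Algebra*, 20:250–270, 1972.

J. A. Wolf. Growth of finitely generated solvable groups and curvature of Riemannian manifolds. *Journal of Differential Geometry*, 2:421–446, 1968.

Z. Wu and Q. He. Optimal switching sequence for switched linear systems. arXiv:1805.04677, 2020.

L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In *ICML*, 2018.

## A Proof of Lemma 2

**Step 1: patterns give short group words.** Fix $e\in E$ and a pattern $\Phi$. We show that every invertible $\pi(\Phi(n))$ is a word of length $(\|n\|_\infty+2)^{O(1)}$ in a fixed finite subset of $G$.

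Choose a multiple $N'$ of $N$ such that the nonzero eigenvalues of all $y_i^{N'}$ generate a torsion-free group. Treat each residue class modulo $N'$ separately, writing $g(n)=\pi(\Phi(n_0+N'n))$. Lemma 1 applies along every coordinate line. Hence $g$ is everywhere singular or everywhere invertible.

In the latter case, $g(n)=g(0)\tau(n)u(n)$ with $\tau(n)\in D$ and $u(n)\in U$. The map $\tau$ is geometric in each coordinate, so Newton's interpolation formula gives

$$\tau(n)=\prod_{X\subseteq\{1,\dots,h\}}\tau_X^{\prod_{i\in X}n_i}$$

for fixed $\tau_X\in D$.

By (C3), the $c$-th difference of $u$ vanishes in each coordinate. Thus $u$ is polynomial. Write $\log u(n)=\sum_\mu\mu(n)\theta_\mu$, with monomials $\mu$ and $\theta_\mu\in\operatorname{Lie}U$, and divide $u(n)$ on the left by $\prod_\mu\exp(\theta_\mu)^{\mu(n)}$.

By the Baker–Campbell–Hausdorff formula, the logarithm of the quotient is a polynomial with values in the next term of the lower central series. Repeating this finitely often expresses $u(n)$ as a product of fixed elements with monomial exponents. This proves the claim.

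**Step 2: factorization by rank.** We construct the patterns by downward induction on the rank. Suppose they cover $I$ and all products of rank greater than $r\ge1$, with polynomially bounded exponents.

Take a nonempty word of length at most $T$ and rank $r$. Repeatedly remove its shortest nonempty prefix of rank $r$. This writes it as $w_1\cdots w_mv$, where $v$ is empty or has rank greater than $r$. Each block $w_i$ is a word already covered, followed by one letter. Every product of consecutive blocks has rank $r$.

Write $\wedge^rw_i=a_ib_i^\top$, and similarly $\wedge^re=a_eb_e^\top$ for a rank-$r$ anchor. Then $b_i^\top a_{i+1}\ne0$.

Say that $i$ *belongs to* a rank-$r$ anchor $e\in E$ if $\pi(p_iw_iq_i)$ is invertible for some $p_i,q_i\in S$. Equivalently,

$$b_e^\top(\wedge^rp_i)a_i\ne0\quad\text{and}\quad b_i^\top(\wedge^rq_i)a_e\ne0. \tag{3}$$

By linearity, $p_i$ and $q_i$ can be taken from a fixed finite set. If $i<j$ both belong to $e$, then (3) shows that $\pi(p_iw_i\cdots w_jq_j)$ is invertible. The indices belonging to $e$ therefore form an interval.

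Now suppose $i<j<m$ belong to no anchor. We claim that $b_j^\top a_{i+1}=0$. Otherwise $w=w_{i+1}\cdots w_j$ is an anchor. Since $\operatorname{tr}((\wedge^rw)^2)\ne0$ and $E$ is spanning, some rank-$r$ anchor $e\in E$ has $\det\pi(w)\ne0$. Then $j$ belongs to $e$, a contradiction.

On the indices below $m$ that belong to no anchor, the matrix $(b_j^\top a_{i+1})$ is thus triangular with nonzero diagonal. There are at most $\binom cr$ such indices. Consequently, the blocks split into a bounded number of runs, each of which is a single block or belongs to one anchor.

**Step 3: compressing a run.** If $i$ belongs to $e$, a rank factorization of $w_i$ gives

$$w_i=w_iq_iL\;\pi(p_iw_iq_i)^{-1}\;Rp_iw_i.$$

For a run belonging to $e$, multiplying these identities gives

$$w_i\cdots w_j=w_iq_i\,(L\gamma R)\,p_jw_j,$$

where $\gamma$ is a product of at most $2T$ factors of the forms $\pi(p_lw_lq_l)^{-1}$ and $\pi(p_lw_lw_{l+1}q_{l+1})$. All are invertible by (3).

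Their arguments are values of finitely many patterns with polynomially bounded exponents. By Step 1, $\gamma$ has polynomial length in a fixed finitely generated subgroup of $G$. That subgroup is virtually nilpotent by (C1). By (F4),

$$\gamma=\gamma_0\gamma_1^{k_1}\cdots\gamma_l^{k_l},\qquad |k_i|\le(T+2)^{O(1)}.$$

The map $\iota(g)=Lg(RL)^{-1}R$ is multiplicative and sends $G$ to stable members of $\overline S$. Since $L\gamma R=\iota(\gamma)e$, the run is a value of one of finitely many patterns, with polynomially bounded exponents.

A bounded product of patterns is a pattern, which completes the induction. The zero matrix, if present, is a constant pattern. Applying Step 1 to the final list of patterns proves the assertion about $H$. ∎

## B Proof of Lemma 3

Choose an anchor that violates Definition 1, and consider the first condition that fails for it. Products in $H$ can be converted to words using $\pi(x)\pi(x')=\pi(xex')$. It is therefore enough to construct the code matrices in $H$.

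It also suffices to recover the leftmost bit of each partial product. We can then cancel its factor and continue.

**Case 1: (C1) fails.** The semigroup $H^0=H\cap G^0$ is Zariski dense in $G^0$. It acts by rational matrices on the Lie algebra $\mathfrak g$.

Some $g\in H^0$ has an eigenvalue of $\operatorname{Ad}g$ that is not a root of unity. Otherwise only finitely many characteristic polynomials would occur. By density and connectedness, all of $\operatorname{Ad}G^0$ would be unipotent, and Engel's theorem would give (C1).

Apply (F2) to the inverse of this eigenvalue. Over some $\mathbb Q_v$, the map $\operatorname{Ad}g$ has an eigenvalue of absolute value less than one. Let $\mathfrak p\subsetneq\mathfrak g(\mathbb Q_v)$ be the invariant subspace corresponding to all eigenvalues of absolute value at least one.

The subspace $\mathfrak p$ is not invariant under $H^0$. If it were, then after embedding $\mathbb Q_v$ in $\mathbb C$ it would span a proper ideal. On the quotient algebra, every $\operatorname{ad}X$ is singular. Thus $\det(\operatorname{Ad}h-I)$ on the quotient would vanish for $h$ near the identity, and hence throughout $G^0$. It does not vanish at $g$.

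In particular, $\mathfrak p\ne0$. Let $\rho=\wedge^{\dim\mathfrak p}\operatorname{Ad}$. The matrix $\rho(g)$ has a simple eigenvalue of strictly largest absolute value. Its eigenline $\ell$ is the top exterior power of $\mathfrak p$, and it has an invariant complementary hyperplane $Z$.

The conditions $\rho(h)\ell\ne\ell$ and $\rho(h)\ell\not\subset Z$ define nonempty open subsets of the irreducible variety $G^0$. Choose $h\in H^0$ satisfying both.

In projective space over $\mathbb Q_v$, take disjoint compact neighborhoods $\Omega_0$ of $\ell$ and $\Omega_1$ of $\rho(h)\ell$ that avoid $Z$. Choose them as balls with rational centers and radii in affine charts. For a sufficiently large fixed $n$, the matrices $g_0=g^n$ and $g_1=hg^n$ satisfy

$$\rho(g_b)(\Omega_0\cup\Omega_1)\subseteq\Omega_b.$$

Use these two matrices at every position. To read the leftmost bit of a product $\Pi$, apply $\rho(\Pi)$ to a fixed rational point of $\Omega_0$ and test which ball contains the result.

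**Case 2: (C2) fails.** The exponential polynomial $f(n)=\det g(n)$ does not have the form $b\lambda^n$. Apply Lemma 5 below, choosing $\nu$ so that $\det(RL)$ is a unit of $\mathbb Z[1/\nu]$.

Scan $n=1,2,\dots$. Keep $n$ if $f(n)\ne0$ and $f(n)^*$ does not divide the product of the values $f(n_i)^*$ already kept. After $M$ steps, the least common multiple in Lemma 5 divides the product of the kept values. At least $M^\eta$ indices have therefore been kept, and we obtain $n_1,\dots,n_m$ in polynomial time.

At position $i$, encode zero by $\pi(I)=RL$ and one by $g(n_i)$. A product $\Pi$ of the first $s$ code matrices satisfies

$$(\det\Pi)^*=\prod_{i\le s}\big(f(n_i)^*\big)^{b_i}.$$

By construction, $b_s=1$ exactly when $f(n_s)^*$ divides this integer.

**Case 3: (C3) fails.** In Lemma 1, some entry of $u(n)$ is not a polynomial. Otherwise every entry would have degree less than $c$, giving (C3).

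Put $h(n)=g(1)^{j-1}g(n)\in H\cap G^0$, where $j=[G:G^0]$. The rational matrices

$$\tilde u(n)=h(n)_u=(g(1)^j)_u\,u(n)$$

also have an entry that is not polynomial. By Kolchin's theorem, they are simultaneously upper unitriangular in a rational basis. In that basis, let $\phi(n)$ be a non-polynomial entry closest to the diagonal.

This entry has a root that is not a root of unity. By (F2), the largest absolute value $\rho$ of its roots exceeds one over some $\mathbb Q_v$. By (F1), there are constants $k,K$ such that $|\phi(n)|_v\le Kn^c\rho^n$ for all $n\ge1$, while every $k$ consecutive indices include one with $|\phi(n)|_v\ge\rho^n/K$.

We may assume that $m$ is large, since a longer code can be truncated. Choose $n_i\in[im,im+k)$ maximizing $|\phi(n_i)|_v$. Encode zero by $h(1)$ and one by $h(n_i)$.

The unipotent part of a product of these matrices is the product of their unipotent parts. Its chosen entry is the sum of the corresponding values of $\phi$, plus products of entries closer to the diagonal. Those entries are polynomials, so their total contribution has absolute value at most $m^{O(1)}$.

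For a product of the first $s$ code matrices, the chosen entry therefore differs from $b_s\phi(n_s)$ by at most $m^{O(1)}\rho^{(s-1)m}$. For large $m$, this is less than $|\phi(n_s)|_v/3$. Comparing its absolute value with $|\phi(n_s)|_v/2$ recovers $b_s$. Unipotent parts of rational matrices of fixed dimension are computable in polynomial time. ∎

## C Common Multiples of Terms of a Recurrence

For nonzero $w\in\mathbb Z[1/\nu]$, let $w^*$ be the positive integer obtained from $|w|$ by deleting all primes that divide $\nu$. This map is multiplicative.

**Lemma 5.** *Let $f$ be a rational-valued exponential polynomial whose roots generate a torsion-free group. Suppose $f$ does not have the form $b\lambda^n$, where $b=0$ is allowed. Every positive integer has a multiple $\nu$ such that $f(n)\in\mathbb Z[1/\nu]$ and, for some $\eta>0$ and all large $M$,*

$$\log\operatorname{lcm}_n f(n)^*\ \ge\ M^\eta\big(1+\max_n\log f(n)^*\big).$$

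*Here $n$ ranges over $1\le n\le M$ with $f(n)\ne0$.*

*Proof.* First suppose there is one root. Then $f(n)=P(n)\lambda^n$ with rational $\lambda$ and a nonconstant rational polynomial $P$. Choose $\nu$ to clear the denominators of $P$ and make $\lambda$ a unit. Then $\log f(n)^*=O(\log M)$.

By Chebotarev's theorem, $P$ has a root modulo a positive proportion of primes. Each such prime $p\le M/2$ not dividing $\nu$ divides $f(n)^*$ for some $M/2<n\le M$. The logarithm of the least common multiple is therefore $\Omega(M)$.

Now suppose there are distinct roots $\lambda_1,\lambda_2$. Let $k\ge2$ be the minimal order of a recurrence for $f$, and let $C\in GL_k(\mathbb Q)$ be its companion matrix. Put $v_n=(f(n),\dots,f(n+k-1))^\top$.

Choose $\nu$ so that $\nu C$ is integral, $C$ is invertible over $\mathbb Z[1/\nu]$, and $v_1$ is a unit of that ring times a primitive integer vector. Every $v_n$ is then a unit times a primitive integer vector $\xi_n$. If $\ell_j$ is the first row of $(\nu C)^j$, then

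$$f(n+j)^*=(\ell_j\xi_n)^*$$

whenever these terms are nonzero. In particular, $\log f(n)^*=O(M)$.

By (F1), $(\lambda_1/\lambda_2)^n$ is a ratio of two fixed linear forms in $\xi_n$ with algebraic coefficients. By (F2), for some $\kappa>0$,

$$\log\|\xi_n\|_\infty\ge\kappa n-O(1). \tag{4}$$

We next choose a set $\mathcal J$ of $m\ge k$ offsets, each at most $(m^k+1)^k$, such that any $k$ of the rows $\ell_j$ are independent. Proceed greedily. For each set of at most $k-1$ chosen rows, take a nonzero vector $w$ that they annihilate. The sequence $j\mapsto\nu^{-j}\ell_jw$ is a nonzero solution of the recurrence.

There are at most $m^k$ such sequences. By (F1), their product is nonzero. It lies in a shift-invariant space of dimension at most $(m^k+1)^k$, so it is nonzero at an offset in the required range. Add that offset to $\mathcal J$.

Let $W$ be $k!\max_{j\in\mathcal J}\|\ell_j\|_\infty^k$ times the product of the absolute determinants of all $k$-tuples of these rows. For a constant $K$, both $\log W$ and all offsets are at most $m^K$.

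Put $w_j=\ell_j\xi_n$. Cramer's rule and the primitivity of $\xi_n$ give two facts:

- All but $k-1$ offsets satisfy $|w_j|\ge\|\xi_n\|_\infty/W$.
- For each prime $p$, all but $k-1$ offsets satisfy $\operatorname{ord}_pw_j\le\operatorname{ord}_pW$.

Discard the exceptions to the first fact, and the exceptions to the second for primes dividing $\nu$. There remain $m-O(1)$ offsets, each with $w_j^*\ge\|\xi_n\|_\infty/W^2$. If $Y$ is the least common multiple of these $w_j^*$, the second fact shows that their product divides $Y^{k-1}W^m$.

Take $n=\lfloor M/2\rfloor$ and $m=\lfloor M^{1/(2K)}\rfloor$. All indices $n+j$ are at most $M$, and (4) gives

$$(k-1)\log Y\ge(m-O(1))\big(\kappa n-O(\sqrt M)\big)-m\sqrt M=\Omega(mM).$$

Since $\max_n\log f(n)^*=O(M)$, any $0<\eta<1/(2K)$ works. ∎
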